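\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\opn}[1]{\|#1\|_\infty}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{One Redundant Qubit Detects Every Pauli Error\\ with Constant Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $n\geq 4$, we construct a Pauli Manipulation Detection (PMD) code that encodes $n-1$ qubits into $n$ qubits
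and detects every non-identity Pauli error, on every code state, with probability at least a positive constant.
The constant we obtain is very small, but it does not depend on $n$.
The codes are explicit and can be encoded with $O(n)$ gates and $O(n)$ work qubits.
Their dimension is the largest possible.
Random coding fails at this dimension, since the worst-case detection probability of a typical Haar-random code is $O(4^{-n})$.
\end{abstract}

\section{Introduction}

A Pauli Manipulation Detection (PMD) code, a notion due to Bergamaschi~\cite{Ber24},
is a subspace that every non-identity Pauli error moves away from itself.
An $(n,n-\lambda,\epsilon)_q$-PMD code stores $n-\lambda$ qudits in $n$ qudits of dimension $q$,
and its projection $\Pi$ satisfies $\opn{\Pi E\Pi}\leq\epsilon$ for all such errors $E$ (see Definition~\ref{def:pmd}).
Measuring $\Pi$ then detects each error with probability at least $1-\epsilon^2$, without any secret key.
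From the purity testing codes of~\cite{BCGST02}, Bergamaschi obtained explicit $(n+\ell,n-\ell,\epsilon)_q$-PMD codes
with $\epsilon^2\leq(2n+1)q^{-\ell}$.
This guarantee is non-trivial once the redundancy $2\ell$ exceeds $2\log_q(2n+1)$.

Logarithmic redundancy is familiar from the classical version of the problem,
Algebraic Manipulation Detection (AMD) codes~\cite{CDFPW08}.
Even for constant error, the tag length of a systematic AMD code must grow logarithmically with the message length~\cite{CPX15}.
The lower bound of Ichikawa and Yasunaga~\cite{IY25} for PMD codes,
\begin{equation}\label{eq:IY}
\epsilon^2\geq\frac{q^{2n-\lambda}-1}{q^{2n}-1},
\end{equation}
forces no such growth.
For $q=2$ and $\lambda=1$, it only limits the detection probability to about $1/2$.
It therefore leaves room for a quantum parity bit that notices errors of all weights.
\emph{Can a single redundant qubit detect every Pauli error with a probability that does not tend to zero as the message grows?}
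We have not seen this question raised before.

The usual source of existence results in quantum tamper detection is a Haar-random encoding~\cite{BK23,BKR25},
and it suggests a negative answer.
For fixed $q$ and $\lambda$, standard random matrix theory shows that the error of a random code
tends to $2\sqrt{\beta(1-\beta)}$, where $\beta=q^{-\lambda}$ (see Theorem~\ref{thm:haar}).
This is less than $1$ in every case except that of one redundant qubit.
That case is critical.
Two subspaces of more than half the dimension always intersect,
and two random subspaces of exactly half the dimension come exponentially close to intersecting.
Anticommuting operators are a well-known means of keeping half-dimensional subspaces apart (see~\cite{FGI24}),
but their direct use also falls short.
Take the $+1$ eigenspace of the normalized sum of $2n+1$ pairwise anticommuting Pauli operators.
An error that anticommutes with $t$ of them is detected with probability $t/(2n+1)$, and $t=2$ occurs.

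In this work, we show that the answer is nevertheless positive.
There is an absolute constant $\epsilon_0<1$ such that explicit $(n,n-1,\epsilon_0)_2$-PMD codes exist for all $n\geq4$.
They have encoding circuits with $O(n)$ gates and $O(n)$ work qubits.
The code dimension and the order of the gate count are both optimal.
It follows that one redundant qudit suffices for constant detection probability over every alphabet, for all large $n$,
and that Haar-random PMD codes are not always asymptotically optimal.
The result is qualitative, as our lower bound on the detection probability is smaller than $10^{-100}$.

Our proof constructs a bounded observable $B$ on the message whose commutator and anticommutator
with every non-identity Pauli operator have all singular values bounded away from zero.
The encoder couples the redundant qubit weakly to $B$.
Using a good classical code, it is not hard to build an observable that responds to any violation of a batch of commuting checks,
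and a constant number of batches cover all errors.
The difficulty is that, with only one redundant qubit, these observables must be added, and their responses can cancel.
We prevent this by adding one more term, made of four Pauli operators for each block of three qubits.
Its response to an error can be certified in several ways,
and we order the batches so that one certificate always commutes with the first violated batch.

\section{Preliminaries}

\subsection{Operators and Norms}

We write $[m]=\{1,\dots,m\}$ and $\ii=\sqrt{-1}$.
For an operator $A$ on a finite-dimensional Hilbert space,
$\opn{A}$ and $\smin(A)$ are the maximum and the minimum of $\|A\ket{\psi}\|$ over unit vectors $\ket\psi$.
They satisfy $\smin(A+A')\geq\smin(A)-\opn{A'}$.
For Hermitian $A$ and $A'$, we put $A\circ A'=(AA'+A'A)/2$,
and $A\succeq A'$ means that $A-A'$ is positive semi-definite.
A \emph{reflection} is a Hermitian unitary operator.

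\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $A_1,\dots,A_t$ are pairwise anticommuting reflections, then $(A_1+\dots+A_t)^2=t\,\bbI$.
\item[(b)] If $D$ is Hermitian, $u$ is a reflection, and $u\circ D\succeq\mu\bbI$, then $\smin(D)\geq\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the cross terms cancel. For (b), every unit vector satisfies
$\|D\ket\psi\|\geq\mathrm{Re}\,\bra\psi uD\ket\psi=\bra\psi u\circ D\ket\psi\geq\mu$.
\end{proof}

\subsection{Pauli Operators}

For a power $q$ of a prime $p$, let $\bbP_q^n$ be the set of the $q^{2n}$ Pauli operators on $\C^{q^n}$,
with one representative for each operator up to phase, and with $\bbI\in\bbP_q^n$.
If $E\in\bbP_q^n\setminus\{\bbI\}$, then $E^p$ is a scalar and $E,\dots,E^{p-1}$ are traceless.
Hence, up to a phase, $E$ is unitarily equivalent to $\mathrm{diag}(1,\omega,\dots,\omega^{p-1})\otimes\bbI$,
where $\omega=e^{2\pi\ii/p}$.

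For $q=2$, the representatives are the tensor products of the Hermitian matrices $I,X,Y,Z$,
which we write as strings such as $IXZ$.
Two strings anticommute if the number of positions where they have different non-identity letters is odd,
and they commute otherwise.
Given $t$ strings in $\bbP_2^n$ that are independent up to phase, exactly $2^{2n-t}$ strings commute with all of them.

\subsection{Binary Linear Codes}

We use Spielman's linear-time encodable codes.

\begin{lemma}[\cite{Spi96}]\label{lem:code}
There are constants $\kappa,\delta\in(0,1]$ with the following property.
For every $m\geq1$, one can construct in polynomial time a matrix $M\in\F_2^{m\times d}$ with $d\geq\kappa m$,
and a circuit of $O(m)$ XOR gates computing $y\mapsto My$,
such that $My$ has Hamming weight at least $\delta m$ for every $y\neq0$.
\end{lemma}

The lengths in Spielman's family grow geometrically.
Intermediate lengths are covered by padding with zeros, and the finitely many small lengths by repetition codes.

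\subsection{Haar Measure and Random Subspaces}

The following facts are needed only for the comparison in Section~\ref{sec:haar}.
Two subalgebras of a $C^*$-algebra with a faithful normalized trace are \emph{free}
if every alternating product of their trace-zero elements has trace zero.
A sequence of tuples of matrices \emph{converges strongly} to a tuple in such an algebra
if the normalized trace and the norm of every polynomial in the matrices and their adjoints converge to those of the limit.

\begin{lemma}\label{lem:rmt}
Let $U$ be a Haar-random unitary operator on $\C^N$.
\begin{enumerate}
\item[(a)] \cite[Theorem~2.2]{Col05}
If $N=2K$ and $P$ is a projection of rank $K$, then the upper-left $K\times K$ block of $U^\dagger PU$
is uniformly distributed on the set of Hermitian matrices $A$ with $0\preceq A\preceq\bbI$.
\item[(b)] \cite[Theorem~1.4]{CM14}
If deterministic tuples $\mathbf{Y}_N$ converge strongly to $\mathbf{y}$ as $N\to\infty$,
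then $(U,\mathbf{Y}_N)$ almost surely converges strongly to $(v,\mathbf{y})$, where $v$ is a Haar unitary free from $\mathbf{y}$.
In particular, $v^*\mathbf{y}v$ is free from $\mathbf{y}$.
\item[(c)] \cite[Example~3.6.7]{VDN92}
Free projections $\pi,\pi'$ of trace $\beta\leq1/2$ satisfy $\|\pi\pi'\|=2\sqrt{\beta(1-\beta)}$.
\item[(d)] \cite{MM13}
If a real function $f$ is $L$-Lipschitz in the Hilbert--Schmidt norm, then
$\Pr[\,|f(U)-\mathbb{E}f(U)|\geq z\,]\leq2e^{-c'Nz^2/L^2}$ for an absolute constant $c'>0$.
\end{enumerate}
\end{lemma}

\section{PMD Codes with One Redundant Qubit}

We recall the definition from~\cite{Ber24}, in the notation of~\cite{IY25}.

\begin{definition}\label{def:pmd}
The \emph{error} of a projection $\Pi$ on $\C^{q^n}$ is
\[\epsilon(\Pi)=\max_{E\in\bbP_q^n\setminus\{\bbI\}}\opn{\Pi E\Pi}.\]
We call $\Pi$ an \emph{$(n,n-\lambda,\epsilon)_q$-PMD code} if it has rank $q^{n-\lambda}$ and $\epsilon(\Pi)\leq\epsilon$.
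\end{definition}

Thus, $1-\epsilon(\Pi)^2$ is the smallest detection probability over all non-identity Pauli errors and all code states.
With $\kappa$ and $\delta$ from Lemma~\ref{lem:code}, we fix the absolute constants
\[
\theta=\frac{\sqrt\delta}{100},\qquad c=\theta^{\,8+10/\kappa},\qquad \epsilon_0=\sqrt{1-10^{-4}c^4}<1.
\]

\begin{theorem}\label{thm:main}
For every $n\geq4$, there is a unitary operator $V$ on $n$ qubits such that
$\Pi=V(\ket0\bra0\otimes\bbI)V^\dagger$ is an $(n,n-1,\epsilon_0)_2$-PMD code.
Moreover, $V$ is implemented exactly by an explicit circuit of $O(n)$ one- and two-qubit gates,
using $O(n)$ work qubits that start and end in $\ket0$.
\end{theorem}

Here, explicit means that the circuit can be written down in polynomial time, with its rotation angles in closed form.
We derive Theorem~\ref{thm:main} from a statement about a single observable on the $n-1$ message qubits.

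\begin{theorem}\label{thm:obs}
For every $n\geq4$, the Hermitian operator $B$ on $n-1$ qubits defined in~\eqref{eq:B} below satisfies $\opn{B}\leq5$ and
\[\smin(BE-sEB)\geq2c\]
for all $E\in\bbP_2^{n-1}$ and $s\in\{1,-1\}$ with $(E,s)\neq(\bbI,1)$.
\end{theorem}

\subsection{The Observable}

Divide the $n-1$ message qubits into $m=\lfloor(n-1)/3\rfloor\geq1$ blocks of three qubits and at most two spare qubits.
For a three-letter string $P$, let $(P)_k$ denote $P$ acting on block $k$. Put
\[\gamma_0=IXZ,\qquad\gamma_1=XII,\qquad\gamma_2=YII,\qquad\gamma_3=ZXI.\]
All four strings anticommute with $ZZI$. As in the Jordan--Wigner transformation, we define
\[G_{a,k}=(ZZI)_1\cdots(ZZI)_{k-1}\,(\gamma_a)_k\qquad(a\in\{0,1,2,3\},\ k\in[m]).\]
These reflections satisfy the following relations.
\begin{enumerate}
\item[(G1)] If $k\neq l$, then $G_{a,k}$ and $G_{b,l}$ anticommute for all $a$ and $b$.
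\item[(G2)] $G_{1,k},G_{2,k},G_{3,k}$ anticommute pairwise, and each of them commutes with $G_{0,k}$.
\end{enumerate}

Next, we define seven types of Pauli operators, which we call \emph{checks}.
In the table, $k$ ranges over $[m]$, and the factor $(ZYI)_{m+1}$ is omitted.
\begin{center}
\begin{tabular}{c|l|c}
Type & Checks & Anticommutes with\\ \hline
1 & $(IIZ)_k$ & none\\
2 & $(YYX)_k$ & $G_{1,k}$\\
3 & $(XYX)_k$ & $G_{2,k}$\\
4 & $(IZX)_k$ & $G_{3,k}$\\
5 & $(IIX)_k$ & $G_{0,k}$\\
6 & $(IXI)_k(ZYI)_{k+1}$ for odd $k$; a single $X$ on a spare qubit & none\\
7 & $(IXI)_k(ZYI)_{k+1}$ for even $k$; a single $Z$ on a spare qubit & none
\end{tabular}
\end{center}
Checks of the same type have disjoint supports, so they commute.

\begin{lemma}\label{lem:checks}
The last column of the table lists all operators $G_{a,l}$ that anticommute with the check.
Furthermore, the following hold for every $E\in\bbP_2^{n-1}$ and $k\in[m]$.
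\begin{enumerate}
\item[(a)] If $E$ commutes with all checks of type 1, it anticommutes with an even number of $G_{0,k},\dots,G_{3,k}$.
\item[(b)] If $E$ commutes with all checks of types 1--4, it anticommutes with all or none of $G_{0,k},\dots,G_{3,k}$.
\item[(c)] If $E$ commutes with all checks, then $E=\bbI$.
\end{enumerate}
\end{lemma}
\begin{proof}
The strings of types 1--5 commute with $ZZI$.
Such a check on block $k$ therefore commutes with $G_{a,l}$ for $l\neq k$,
and comparing letters with $\gamma_0,\dots,\gamma_3$ gives the first five rows.
The string $IXI$ commutes with every $\gamma_a$, the string $ZYI$ anticommutes with every $\gamma_a$, and both anticommute with $ZZI$.
Hence, $(IXI)_k(ZYI)_{k+1}$ and $G_{a,l}$ anticommute on no block if $l\leq k$, and on exactly two blocks if $l>k$.
Since $G_{a,l}$ acts trivially on the spare qubits, the last two rows follow.

Part (a) holds because $G_{0,k}G_{1,k}G_{2,k}G_{3,k}$ equals $(IIZ)_k$ up to a phase.

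For (b), the strings $IIZ$, $YYX$, $XYX$, $IZX$ are independent, so exactly four strings commute with all of them.
These are the strings generated by $ZZI$ and $IXZ$, up to phase.
The first generator anticommutes with every $\gamma_a$, and the second commutes with every $\gamma_a$.
Since $G_{0,k},\dots,G_{3,k}$ agree outside block $k$, (b) follows.

For (c), the type 5 checks leave only $III$ and $ZZI$ among these four strings.
So $E$ acts on block $k$ as $(ZZI)^{e_k}$ for some $e_k\in\{0,1\}$.
Types 6 and 7 give $e_k=e_{k+1}$ for $k<m$ and $e_m=0$, and they force $E$ to be trivial on the spare qubits.
\end{proof}

Let $M\in\F_2^{m\times d}$ be the matrix of Lemma~\ref{lem:code}.
Split the checks of each type into as few \emph{batches} of size at most $d$ as possible,
and number the batches $1,\dots,r$ in non-decreasing order of type.
There are at most $6m+4\leq10m$ checks, so
\begin{equation}\label{eq:r}
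r\leq7+10/\kappa.
\end{equation}
If batch $j$ consists of $Q_1,\dots,Q_{d'}$, we put
\[C_{j,k}=\prod_{l=1}^{d'}Q_l^{M_{kl}}\qquad(k\in[m]).\]
This is the usual way of turning a linear code into parity tests, as in~\cite{NN93}.
For a Pauli operator $E$, let $y\in\F_2^d$ record which $Q_l$ anticommute with $E$, padded with zeros.
Then $E$ anticommutes with $C_{j,k}$ exactly when $(My)_k=1$. This gives the following property.
\begin{enumerate}
\item[(C)] If $E$ commutes with every check of batch $j$, it commutes with every $C_{j,k}$.
Otherwise, it anticommutes with $C_{j,k}$ for at least $\delta m$ values of $k$.
\end{enumerate}

Let $a_j=1$ if batch $j$ has type 5, and $a_j=0$ otherwise.
By the table, every $G_{a_j,k}$ commutes with every check of batch $j$.
Together with (G1), this shows that the operators $G_{a_j,k}C_{j,k}$ for $k\in[m]$ are pairwise anticommuting reflections.
By Lemma~\ref{lem:basic}(a),
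\[
H_a=\frac1{\sqrt m}\sum_{k=1}^mG_{a,k}\qquad\text{and}\qquad N_j=\frac1{\sqrt m}\sum_{k=1}^mG_{a_j,k}C_{j,k}
\]
are reflections. With the weights $w_0=6/5$ and $w_1=w_2=w_3=1$, we define
\begin{equation}\label{eq:B}
H=\sum_{a=0}^3w_aH_a,\qquad B=H+\sum_{j=1}^r\theta^jN_j.
\end{equation}
Since $\sum_aw_a=21/5$ and $\sum_{j\geq1}\theta^j\leq1/50$, the coefficients sum to less than $5$. Hence, $\opn B\leq5$.

\subsection{Bounding the Singular Values}

The weight $w_0$ lies strictly between $1$ and $\sqrt2$.
As a result, $w_0G_{0,k}$ outweighs any one of the other three operators of its block, but is outweighed by any two of them.
The next lemma makes this precise.

\begin{lemma}\label{lem:local}
Let $k\in[m]$, let $F\subseteq\{0,1,2,3\}$ be non-empty, and put $h=\sum_{a\in F}w_aG_{a,k}$.
In each of the following cases, $u$ is a reflection with $u\circ h\succeq\frac15\bbI$.
\begin{enumerate}
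\item[(i)] $0\notin F$, and $u=G_{a,k}$ for any $a\in F$.
\item[(ii)] $0\in F$, $|F|\leq2$, and $u=G_{0,k}$.
\item[(iii)] $0\in F$, $|F|\geq3$, and $u=(G_{a,k}+G_{b,k})/\sqrt2$ for any distinct $a,b\in F\setminus\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use (G2). In case (i), $u\circ h=\bbI$.
In case (ii), $u\circ h$ is $\frac65\bbI$ or $\frac65\bbI+G_{0,k}G_{a,k}$, and $G_{0,k}G_{a,k}$ is a reflection.
In case (iii), $u$ is a reflection that commutes with $G_{0,k}$, and
\[u\circ h=\sqrt2\,\bbI+\tfrac65G_{0,k}u\succeq\left(\sqrt2-\tfrac65\right)\bbI\succeq\tfrac15\bbI.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Fix $(E,s)\neq(\bbI,1)$. Define the linear map $\Delta(A)=(A-sEAE)/2$, and put $D=\Delta(B)$.
Then $D$ is Hermitian and $BE-sEB=2DE$, so it suffices to prove $\smin(D)\geq c$.

If $P$ is a Pauli string up to sign, then $\Delta(P)$ is $P$ or $0$. In the first case, we say that $P$ \emph{survives}.
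The surviving strings are those that anticommute with $E$ if $s=1$, and those that commute with $E$ if $s=-1$. Let
\[
F_k=\{a:G_{a,k}\text{ survives}\},\qquad S=\{k\in[m]:F_k\neq\emptyset\},\qquad x=\sqrt{|S|/m}.
\]
With $h_k=\sum_{a\in F_k}w_aG_{a,k}$, we have $\Delta(H)=m^{-1/2}\sum_{k\in S}h_k$.

Suppose $S\neq\emptyset$. For each $k\in S$, let $u_k$ be any reflection that Lemma~\ref{lem:local} provides for $F_k$,
and put $u=|S|^{-1/2}\sum_{k\in S}u_k$.
By (G1), $u_k$ anticommutes with $u_l$ and $h_l$ for $l\neq k$. Hence, $u$ is a reflection and
\begin{equation}\label{eq:cert}
u\circ\Delta(H)=\frac1{\sqrt{|S|m}}\sum_{k\in S}u_k\circ h_k\succeq\frac x5\,\bbI.
\end{equation}
If $E=\bbI$, then $s=-1$ and $x=1$, and Lemma~\ref{lem:basic}(b) gives $\smin(D)\geq1/5-1/50\geq c$.

From now on, let $E\neq\bbI$.
By Lemma~\ref{lem:checks}(c), $E$ anticommutes with some check. Let $t$ be the first batch containing such a check.
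We prove two lower bounds on $\smin(D)$, one for small $x$ and one for large $x$.

\medskip\noindent\emph{The first bound.}
At most $|S|$ terms of each $H_a$ survive.
For $j<t$, the operator $E$ commutes with $C_{j,k}$, so the term $G_{a_j,k}C_{j,k}$ can survive only if $k\in S$.
Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:norms}
\opn{\Delta(H)}\leq\tfrac{21}5x,\qquad
\opn{\Delta(N_j)}\leq x\ \ (j<t),\qquad
\sum_{j>t}\theta^j\opn{\Delta(N_j)}\leq2\theta^{t+1}.
\end{equation}
The term $G_{a_t,k}C_{t,k}$ survives whenever $k\notin S$ and $E$ anticommutes with $C_{t,k}$.
By (C), the number $\nu$ of surviving terms of $N_t$ satisfies $\nu+|S|\geq\delta m$. Therefore,
\[\smin(\Delta(N_t))=\sqrt{\nu/m}\geq\sqrt\delta-x=100\,\theta-x.\]
Combining this with \eqref{eq:norms} and $\sum_{j\leq t}\theta^j\leq1/50$, we obtain
\begin{equation}\label{eq:first}
\smin(D)\geq100\,\theta^{t+1}-\left(\tfrac{21}5+\tfrac1{50}\right)x-2\theta^{t+1}\geq98\,\theta^{t+1}-5x.
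\end{equation}

\medskip\noindent\emph{The second bound.}
Suppose $S\neq\emptyset$.
We claim that each $u_k$ can be chosen to commute with every check of batch $t$.
Note that $E$ commutes with all checks whose type is smaller than that of batch $t$.
\begin{itemize}
\item If batch $t$ has type 1, 6, or 7, then any choice works, by the table.
\item If it has type 2, 3, or 4, then $u_k$ must avoid $G_{b,k}$ for one particular $b\in\{1,2,3\}$.
By Lemma~\ref{lem:checks}(a), $|F_k|$ is $2$ or $4$, for either value of $s$.
If $|F_k|=2$ and $0\notin F_k$, we use case (i) with $a\neq b$.
If $|F_k|=2$ and $0\in F_k$, we use case (ii).
If $|F_k|=4$, we use case (iii) with the two indices in $\{1,2,3\}\setminus\{b\}$.
\item If it has type 5, then $u_k$ must avoid $G_{0,k}$.
By Lemma~\ref{lem:checks}(b), $|F_k|=4$, and we use case (iii).
\end{itemize}
This proves the claim.

With this choice, $u_k$ commutes with every $C_{t,l}$, so it anticommutes with $G_{a_t,l}C_{t,l}$ whenever $l\neq k$.
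Only the terms with $l=k\in S$ remain in the expansion of $u\circ\Delta(N_t)$, and each has norm at most $1/\sqrt{|S|m}$. Hence,
\begin{equation}\label{eq:key}
\opn{u\circ\Delta(N_t)}\leq x,
\end{equation}
even though $\Delta(N_t)$ itself may have norm much larger than $x$.
Also, $\opn{u\circ A}\leq\opn A$ for every Hermitian $A$. So \eqref{eq:cert}, \eqref{eq:norms}, and \eqref{eq:key} give
\[
u\circ D\succeq\Bigl(\frac x5-x\sum_{j\leq t}\theta^j-2\theta^{t+1}\Bigr)\bbI.
\]
By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:second}
\smin(D)\geq\frac x6-2\theta^{t+1}.
\end{equation}

If $x\leq18\,\theta^{t+1}$, we apply \eqref{eq:first}. Otherwise, $S\neq\emptyset$ and we apply \eqref{eq:second}.
In both cases, $\smin(D)\geq\theta^{t+1}\geq\theta^{r+1}$, which is at least $c$ by \eqref{eq:r}.
\end{proof}

\subsection{The Encoder}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write \eqref{eq:B} as $B=\sum_{l=1}^{r+4}\alpha_lA_l$, where the $A_l$ are the reflections $H_a$ and $N_j$.
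The coefficients $\alpha_l$ are positive and sum to at most $5$. With $\eta=c/100$, define
\[V=\prod_{l=1}^{r+4}\exp(-\ii\eta\alpha_l\,Y\otimes A_l),\]
where $Y$ acts on the redundant qubit and the factors are taken in any fixed order.

\medskip\noindent\emph{The error.}
Let $\widetilde E=P\otimes E\neq\bbI$, where $P\in\{I,X,Y,Z\}$ and $E\in\bbP_2^{n-1}$, and put
\[T=(\bra1\otimes\bbI)\,V^\dagger\widetilde EV\,(\ket0\otimes\bbI).\]
A code state has the form $V\ket0\ket\psi$ for a unit vector $\ket\psi$,
and $\|\Pi\widetilde EV\ket0\ket\psi\|^2=1-\|T\ket\psi\|^2$.
It thus suffices to prove $\smin(T)\geq c^2/100$.
Expanding all the exponentials in powers of $\eta$ gives
\[
V^\dagger\widetilde EV=\widetilde E+\ii\eta\,(YP\otimes BE-PY\otimes EB)+R,
\qquad\opn R\leq e^{10\eta}-1-10\eta\leq100\eta^2.
\]
If $P\in\{X,Y\}$, the first term contributes a unitary operator to $T$, so $\smin(T)\geq1-10\eta-100\eta^2\geq1/2$.
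Otherwise, $P=\mathrm{diag}(1,s)$ with $(E,s)\neq(\bbI,1)$.
Then $\bra1P\ket0=0$, $\bra1YP\ket0=\ii$, and $\bra1PY\ket0=\ii s$.
The first two terms therefore contribute $-\eta(BE-sEB)$ to $T$, and Theorem~\ref{thm:obs} yields
\[\smin(T)\geq2c\eta-100\eta^2=c^2/100.\]

\medskip\noindent\emph{The circuit.}
Since $r=O(1)$, it is enough to implement each factor of $V$ with $O(m)$ gates and work qubits.
Consider $\exp(-\ii\alpha Y\otimes N_j)$ for a real number $\alpha$.
Each check acts on at most three qubits.
With $O(m)$ gates, we can thus coherently write the eigenvalues $(-1)^{y_l}$ of the checks of batch $j$ into work qubits,
and compute $My$ by the circuit of Lemma~\ref{lem:code}.
On the joint eigenspace labeled by $y$, the operator $N_j$ acts as $m^{-1/2}\sum_kg_k$, where $g_k=(-1)^{(My)_k}G_{a_j,k}$.

We rotate this sum onto a single term, as in the unitary partitioning method~\cite{IYLV20,ZTK20}. For $k<m$, let
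\[W_k=\exp(\phi_k\,g_{k+1}g_k/2),\qquad\phi_k=\arccos\frac1{\sqrt{m-k+1}}.\]
Then $W_k$ commutes with $g_1,\dots,g_{k-1}$, and $W_kg_kW_k^\dagger=g_k\cos\phi_k+g_{k+1}\sin\phi_k$.
By induction, $W=W_{m-1}\cdots W_1$ satisfies $Wg_1W^\dagger=m^{-1/2}\sum_kg_k$.
On this eigenspace, the desired operator is therefore
\[(I\otimes W)\exp(-\ii\alpha Y\otimes g_1)(I\otimes W^\dagger).\]
Each $W_k$ acts only on blocks $k$ and $k+1$ and depends on two bits of $My$.
The middle factor acts on the redundant qubit and block $1$, and it depends on one bit of $My$.
So each of the $2m-1$ factors takes $O(1)$ gates.
All of them commute with the checks of batch $j$, so undoing the computation of $My$ and $y$ returns the work qubits to $\ket0$.
The factors with $H_a$ are implemented in the same way, with $g_k=G_{a,k}$.
\end{proof}

Theorem~\ref{thm:main} is optimal in two respects.
If $\Pi$ has rank greater than $2^{n-1}$, then the ranges of $\Pi$ and $E\Pi E^\dagger$ share a non-zero vector for every $E$,
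so $\epsilon(\Pi)=1$.
Also, an encoder for a code with $\epsilon(\Pi)<1$ must involve every message qubit in a two-qubit gate,
since otherwise a Pauli error on that qubit preserves the code space.
Hence, $\Omega(n)$ gates are necessary.

\section{Comparison with Random Codes}\label{sec:haar}

The error of a random code follows by routine arguments from the results quoted in Lemma~\ref{lem:rmt}.

\begin{theorem}\label{thm:haar}
Fix a prime power $q$ and an integer $\lambda\geq1$, and put $\beta=q^{-\lambda}$.
Let $\Pi$ be a Haar-random projection of rank $q^{n-\lambda}$ on $\C^{q^n}$.
\begin{enumerate}
\item[(a)] As $n\to\infty$, the error $\epsilon(\Pi)$ converges in probability to $2\sqrt{\beta(1-\beta)}$.
\item[(b)] If $q=2$ and $\lambda=1$, then $\Pr[\epsilon(\Pi)\leq\epsilon]\leq\epsilon^{4^{n-1}}$ for all $n\geq1$ and $\epsilon\in[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Pi=U\Pi_0U^\dagger$, where $U$ is Haar-random and $\Pi_0=(\ket0\bra0)^{\otimes\lambda}\otimes\bbI$.
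Put $f_E(U)=\opn{\Pi E\Pi}=\opn{\Pi_0U^\dagger EU\Pi_0}$.
For every $E\neq\bbI$, this has the same distribution as $f_{E_0}(U)$,
where $E_0=\mathrm{diag}(1,\omega,\dots,\omega^{p-1})\otimes\bbI$.

For (a), the pair $(\Pi_0,E_0)$ is a fixed pair of matrices tensored with an identity, so it converges strongly.
By Lemma~\ref{lem:rmt}(b) and bounded convergence, $\mathbb{E}f_{E_0}(U)$ tends to $\|\pi e\pi\|=\|\pi\cdot e\pi e^*\|$,
where $\pi$ is a projection of trace $\beta$ and $e$ is a trace-zero unitary free from $\pi$.
An alternating product of $\pi-\beta$ and $e(\pi-\beta)e^*$
is an alternating product of trace-zero elements of the algebras generated by $\pi$ and by $e$.
Hence, $\pi$ and $e\pi e^*$ are free, and the limit is $2\sqrt{\beta(1-\beta)}$ by Lemma~\ref{lem:rmt}(c).
Each $f_E$ is $2$-Lipschitz.
By Lemma~\ref{lem:rmt}(d), the probability that some $f_E$ deviates from its mean by at least a fixed $z>0$
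is at most $2q^{2n}e^{-c'q^nz^2/4}$, which tends to $0$.

For (b), let $K=2^{n-1}$. The operator $(\bbI+E_0)/2$ is a projection of rank $K$.
By Lemma~\ref{lem:rmt}(a), the upper-left $K\times K$ block of $U^\dagger E_0U$
is uniformly distributed on the operator-norm unit ball of the Hermitian matrices.
This space has real dimension $K^2$, so $\Pr[f_{E_0}(U)\leq\epsilon]=\epsilon^{K^2}$.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:haar} determine the least redundancy needed for constant detection probability
over every alphabet.

\begin{corollary}\label{cor:all}
For every prime power $q$ and all sufficiently large $n$, there is an $(n,n-1,\epsilon_0)_q$-PMD code.
\end{corollary}
\begin{proof}
The case $q=2$ is Theorem~\ref{thm:main}.
For $q\geq3$ and $\lambda=1$, the limit in Theorem~\ref{thm:haar}(a) is $2\sqrt{q-1}/q\leq2\sqrt2/3<\epsilon_0$.
\end{proof}

By Theorem~\ref{thm:haar}(b), a random code with one redundant qubit has worst-case detection probability below $z\cdot4^{-n}$,
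except with probability at most $e^{-z/8}$.
The codes that meet the guarantee of Theorem~\ref{thm:main} form a set of measure at most $\epsilon_0^{4^{n-1}}$,
which is doubly exponentially small in $n$.
Their existence also limits how far the bound \eqref{eq:IY} of~\cite{IY25} can be strengthened.
That bound reads $\epsilon\geq\sqrt\beta-o(1)$,
and Theorem~\ref{thm:haar}(a) invites the conjecture that $\epsilon\geq2\sqrt{\beta(1-\beta)}-o(1)$ for all codes,
in analogy with the Alon--Boppana bound for regular graphs.
Theorem~\ref{thm:main} refutes this for $\beta=1/2$.

We have not optimized $\epsilon_0$, and a wide gap remains between our detection probability
and the upper bound $1/2+o(1)$ given by \eqref{eq:IY}.
We also do not know whether some codes asymptotically outperform random ones for a fixed $q^\lambda\geq3$.

\end{document}
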